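# Minimax Optimal and Communication Efficient Multi-Task Representation Learning in Stochastic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $T$ linear contextual bandits with $K$ Gaussian arms and noise level $\sigma$, played for $N$ rounds, whose parameters lie in an unknown $r$-dimensional subspace of $\mathbb R^d$. We determine the minimax regret, up to universal constants, when the tasks may share data only $M$ times. For long horizons and $\log K=O(r)$, it is

$$\sigma T\sqrt{N\log K\,\big(r+q\,(d/q)^{2^{-M}}\big)},\qquad q=r\max\{\sqrt{d/T},\,d/T\}.$$

A polynomial-time greedy algorithm attains this rate with no assumption on incoherence, condition number or noise-to-signal ratio. In particular, a number of synchronizations independent of $N$ suffices for the centralized minimax rate. In the low-noise regime of Lin, Moothedath and Vaswani (2024), the algorithm lowers the dependence on the horizon from $\sqrt N\log\log N$ to $N^{1/4}$.

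## 1. Introduction

In a linear contextual bandit, a learner repeatedly selects one of several feature vectors and observes a noisy linear reward. When many such problems are played together and their parameters share a low-dimensional subspace, each can benefit from the data of the others. Yang et al. (2021) and Cella et al. (2023) showed that the total regret then falls from order $T\sqrt{dN}$ to $\tilde O(T\sqrt{rN}+\sqrt{rdTN})$. The first algorithm needs an exact solver for a nonconvex problem. The second pools all data and solves a trace-norm program in every round.

Lin, Moothedath and Vaswani (2024), henceforth LMV, proposed a fast distributed alternative. It runs $\lceil\log_2\log_2N\rceil$ greedy epochs, each followed by a sequence of gradient exchanges. Their regret theorem requires incoherence, a horizon that grows with the condition number, and a noise variance of order at most $N^{-1/2}$ relative to the signal. It also treats the greedily selected features as independent standard Gaussians. LMV ask how to remove this last assumption, and suggest freezing the representation after one epoch and learning only the task coefficients afterwards.

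We remove all four conditions, and we determine what can be achieved when the representation is updated once, twice, or any given number of times.

## 2. Problem Setting

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The projections onto a subspace $U$ and its orthogonal complement are $P_U$ and $P_U^\perp$. For a random scalar or vector, $\|Z\|_{L_p}=(\mathbb E\|Z\|^p)^{1/p}$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are positive and universal.

### 2.1 Problem Formulation

In round $n\in[N]$, task $t\in[T]$ is offered $K\ge2$ features $\phi_{n,t,1},\dots,\phi_{n,t,K}\in\mathbb R^d$. It selects one, denoted $x_{n,t}$, and observes $y_{n,t}=\langle x_{n,t},\theta_t\rangle+\eta_{n,t}$. The regret is

$$\mathcal R_{N,T}=\sum_{n=1}^N\sum_{t=1}^T\Big(\max_{a\in[K]}\langle\phi_{n,t,a},\theta_t\rangle-\langle x_{n,t},\theta_t\rangle\Big).$$

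A *synchronization* at time $\tau$ takes place after round $\tau$ and may reveal all histories to all tasks. A task's action depends only on a shared random seed, its own history and current features, and earlier synchronizations.

A policy with at most $M$ synchronizations has a *fixed schedule* if their times are deterministic. It has a *triggered schedule* if a scheduler that sees all histories decides after each round whether to synchronize.

### 2.2 Preliminaries

The following two assumptions hold throughout.

**Assumption 2.1 (Gaussian arms and noise).** The offered features are independent $\mathcal N(0,I_d)$ vectors. The noise variables are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$, and are independent of the features.

**Assumption 2.2 (Shared representation).** For a known $r\le\min\{d,T\}$, the matrix $\Theta=[\theta_1\cdots\theta_T]$ belongs to
$$\mathcal P(S)=\{\Theta:\operatorname{rank}\Theta\le r,\ \max_t\|\theta_t\|\le S\}.$$

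Nothing is assumed about the law of the selected features. Define

$$q=r\max\Big\{\sqrt{\frac dT},\frac dT\Big\},\qquad \lambda=1+\frac{\log K}{r},\qquad\Lambda=\frac{NS^2}{\sigma^2q}.\tag{1}$$

Then $q\le d$ and $r+q\asymp r(1+d/T)$. The rate for $M$ synchronizations is described by

$$\alpha_M=\min\Big\{(d/q)^{2^{-M}},\ \Lambda^{1/(2^{M+1}-1)}\Big\},\tag{2}$$

$$\overline{\mathcal R}_M=T\sqrt{\log K}\,\min\Big\{SN,\ \sigma\sqrt{N(r+q\alpha_M)}\Big\}.\tag{3}$$

Some refinements involve a coherence bound. This is any $\omega\ge1$ with $\max_t\|\Pi e_t\|^2\le\omega/T$, where $\Pi$ projects onto the row space of $\Theta$. The value $\omega=T$ is always valid. For a matrix with incoherence $\mu$ and condition number $\kappa$ in the sense of LMV, $\omega=\mu^2\kappa^2r$ is valid.

### 2.3 Contributions

Our main result, Theorem 5.4, shows that $\overline{\mathcal R}_M$ is the minimax regret for every $M$ when $\log K=O(r)$. It covers every horizon if $S\le\sigma$, and all sufficiently long horizons otherwise. Under a mild rank condition, the lower bound also holds for triggered schedules. Theorem 5.5 treats low noise at all horizons and improves the bound of LMV under their own hypotheses.

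The proofs have three ingredients.

1. Two greedy observations can be converted into one exactly standard Gaussian regression sample.
2. A normalized spectral step estimates the subspace with no eigengap and no logarithmic loss.
3. Integration by parts in both factors of $\Theta$ bounds what a task can learn from old shared data together with its own recent data.

## 3. Related Work

**Multi-task supervised learning.** Spectral and alternating estimators of a shared subspace were developed by Tripuraneni et al. (2021), Collins et al. (2021) and Nayer and Vaswani (2023). Niu et al. (2024) and Cai et al. (2026) give sharp rates in subspace distance, which necessarily depend on task diversity. We bound the reconstruction error instead, using the standard basic inequality for PCA (see Vu and Lei, 2013). Our messages are normalized versions of the per-task gradients in the AltGDmin method of Nayer and Vaswani. The two branches of $q$ reflect the thresholds for singular subspace estimation in Cai and Zhang (2018).

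**Multi-task bandit learning.** Yang et al. (2021) prove the rate quoted in the introduction for $N\ge d^2$, with order $\log\log N$ synchronizations, and a lower bound matching it up to logarithms. Cella et al. (2023) obtain it for $N\gtrsim r^2$, up to logarithms, with $N$ synchronizations. Both allow more general covariances than we do, and the latter does not need the rank. Hu et al. (2021) treat general action sets. Lin and Moothedath (2026) freeze a spectral estimate after random exploration and then use UCB, under incoherence and conditioning requirements. None of these works gives a lower bound in terms of the number of synchronizations.

**Batched and collaborative bandits.** Doubly exponential schedules, and the argument that some interval contains no update, come from batched bandits (Perchet et al., 2016; Gao et al., 2019; Han et al., 2020; Zhang et al., 2021). There the learner cannot adapt within a batch, and order $\log\log N$ batches are needed. Karpov and Zhang (2023) study round–regret tradeoffs for locally adaptive agents facing one common multi-armed bandit. Our tasks also adapt locally, but have different parameters.

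**Greedy algorithms.** Greedy selection among Gaussian arms changes the distribution in only one direction. This observation underlies the eigenvalue bounds of Kannan et al. (2018), Sivakumar et al. (2020) and Han et al. (2020). We use it to undo the selection exactly.

## 4. The Proposed Algorithm: SyncGreedy

Each task plays greedily and keeps four streams of regression samples. Stream 0 is used to fit its own coefficients. Streams 1, 2 and 3 are used to estimate the subspace.

**Algorithm 1: SyncGreedy**

*Input:* $r$ and even times $96r\le\tau_1<\dots<\tau_M<N$. Set $U=\mathbb R^d$. For $i=1,2,\dots$, until round $N$ has been played:

1. Each task computes the least-squares estimate $\hat\theta_t\in U$ from stream 0. If that stream has fewer than $4\dim U$ samples, it sets $\hat\theta_t=0$.
2. It sets $u=\hat\theta_t/\|\hat\theta_t\|$, or $u=e_1$ if $\hat\theta_t=0$. In rounds $2i-1$ and $2i$ it selects the feature maximizing $\langle\phi,u\rangle$.
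3. It converts the two observations by (4) below and appends the result to stream $i\bmod4$.
4. If $2i$ is a synchronization time, $U$ is replaced by the output of Algorithm 2.

**Algorithm 2: Spectral Estimation for SyncGreedy**

Set $U_0=\{0\}$. For $\ell=1,2,3$:

1. Task $t$ stacks stream $\ell$ as $(X,y)$ and computes the residual vector $e$ of least squares over $U_{\ell-1}$. It sends $z_t=X^\top e/\|e\|$.
2. The server forms $U_\ell$ by adding the top $r$ left singular vectors of $[z_1\cdots z_T]$ to $U_{\ell-1}$, and broadcasts them. If $\dim U_{\ell-1}^\perp\le r$, it sets $U_\ell=\mathbb R^d$.

Return $U_3$, which has dimension at most $3r$.

It remains to describe the conversion. Let $(x_1,y_1)$ and $(x_2,y_2)$ be the two observations. Put $\zeta_j=\langle x_j,u\rangle$, $\zeta=(\zeta_1,\zeta_2)$ and $\zeta^\perp=(-\zeta_2,\zeta_1)$. With $\Phi$ the standard normal distribution function, let $F_K(s)=\Phi(s)^K-\Phi(-s)^K$ for $s\ge0$. Draw an independent uniform sign $\varepsilon$, set $h=\varepsilon F_1^{-1}(F_K(|\zeta_1|))$, and output

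$$(\tilde x,\tilde y)=a_1(x_1,y_1)+a_2(x_2,y_2),\qquad(a_1,a_2)=\frac{h\zeta+\sqrt{\|\zeta\|^2-h^2}\,\zeta^\perp}{\|\zeta\|^2}.\tag{4}$$

## 5. Analysis of SyncGreedy

The first result removes the effect of adaptive selection at the cost of halving the sample size.

**Theorem 5.1.** *The conversion (4) is well defined almost surely. The samples it produces in Algorithm 1 are mutually independent. Each sample of task $t$ satisfies $\tilde x\sim\mathcal N(0,I_d)$ and $\tilde y=\langle\tilde x,\theta_t\rangle+\tilde\eta$, with $\tilde\eta\sim\mathcal N(0,\sigma^2)$ independent of $\tilde x$.*

Any guarantee for independent Gaussian designs therefore applies to these samples. The next result is such a guarantee for one spectral step.

**Theorem 5.2.** *Suppose each task has $\nu\ge2$ independent samples $(X_t,y_t)$ with the law in Theorem 5.1. Let $U$ be the top-$r$ left singular space of the matrix with columns $X_t^\top y_t/\|y_t\|$, and put*
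$$\Gamma=\Big(\frac1T\sum_{t}\frac{\|P_U^\perp\theta_t\|^2}{\sigma^2+\|\theta_t\|^2}\Big)^{1/2}.$$
*Then $\|\Gamma\|_{L_p}\le Cp^{3/2}\sqrt{q/\nu}$ for all $p\ge2$.*

Repeating this step on residuals reduces the part of the error that is proportional to the signal.

**Theorem 5.3.** *Let $\psi(\tau)=\min\{1,\ q/\tau,\ \sqrt\omega\,(q/\tau)^{3/2}\}$. For all $p\ge2$, the output $U$ of Algorithm 2 at time $\tau\ge96r$ satisfies*
$$\Big\|\frac1T\sum_t\|P_U^\perp\theta_t\|\Big\|_{L_p}\le Cp^{9/2}\Big(\sigma\sqrt{q/\tau}+S\psi(\tau)\Big).$$

These three theorems are proved in Appendix B.

**Time and communication complexity.** A synchronization consists of three exchanges, in which each task sends $3d$ numbers and receives at most $3dr$. At time $\tau$ it costs $O(\tau dr)$ operations per task and three singular value decompositions at the server. Between synchronizations, each task only updates a least-squares fit.

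We now state the main result.

**Theorem 5.4.** *Let $M\ge0$, $N\ge1$ and $S,\sigma>0$ be arbitrary.*

*(a) There is an explicit fixed schedule with at most $M$ synchronizations for which SyncGreedy satisfies*
$$\sup_{\Theta\in\mathcal P(S)}\mathbb E\,\mathcal R_{N,T}\le C\,\overline{\mathcal R}_M+C\,\mathbf 1\{S>\sigma\}\,TSd\sqrt{\log K}.$$

*(b) Every policy with a fixed schedule of at most $M$ synchronizations satisfies*
$$\sup_{\Theta\in\mathcal P(S)}\mathbb E\,\mathcal R_{N,T}\ge\frac c\lambda\,\overline{\mathcal R}_M.$$
*The same bound holds for triggered schedules if $r\ge2+2\min\{M,\log_2\log_2(2d)\}$.*

The two bounds match up to constants when $\log K=O(r)$ and either $S\le\sigma$ or $N\ge d^2S^2/(r\sigma^2)$. If also $\Lambda\ge(d/q)^2$, then $\alpha_M=(d/q)^{2^{-M}}$ and the schedule depends on neither $S$ nor $\sigma$. In that range the theorem has three consequences.

- **Few tasks.** For $T\le d$, the minimax regret is of order $\sigma\sqrt{rdTN\log K}\,(T/r)^{2^{-M-1}}$. Thus $\log_2\log_2(2T/r)\pm O(1)$ synchronizations are necessary and sufficient for the centralized rate.
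- **Many tasks.** For $T\ge d$ and $M\ge1$, the rate $\sigma T\sqrt{rN\log K}$ is attainable if and only if $T\gtrsim d\,(d/r)^{2/(2^M-1)}$.
- **One update.** For $T\ge d$, freezing the representation after one scheduled update is therefore rate optimal exactly when $T\gtrsim d^3/r^2$.

For low noise and short horizons, additional synchronizations reduce the additive term in (a).

**Theorem 5.5.** *Let $N\ge1$ and $S,\sigma>0$ be arbitrary.*

*(a) With $\tau_j=96r\,2^{j-1}$, a schedule that depends only on $r$, SyncGreedy satisfies*
$$\mathbb E\,\mathcal R_{N,T}\le CT\sqrt{\log K}\,\min\Big\{SN,\ \sigma\sqrt{N(r+q)}+S\big(r+q\log(e\omega)\big)\Big\}.$$

*(b) Given $\omega$, a schedule with $O(\log\log(4N))$ synchronizations achieves the same bound with $\omega$ in place of $\log(e\omega)$.*

*(c) Every policy, with any number of synchronizations, satisfies*
$$\sup_{\Theta\in\mathcal P(S)}\mathbb E\,\mathcal R_{N,T}\ge\frac c\lambda T\sqrt{\log K}\,\min\Big\{SN,\ \sigma\sqrt{N(r+q)}+S(r+q)\Big\}.$$

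For $\log K=O(r)$, parts (a) and (c) differ only by a logarithm in the term $Sq$. They match for all $N,S,\sigma$ once $T\ge d\log^2(eT)$. The upper bounds of both theorems also hold with probability $1-\delta$ after multiplication by $\log^6(e/\delta)$. The proofs are in Appendix C.

**Comparison with LMV.** Put $S=\mu\|\Theta\|\sqrt{r/T}$. Theorem 5.4 of LMV states the bound
$$2TS\sqrt{N\log(1/\delta)}\,(1+\log\log N).$$
Its hypotheses for the first epoch give $\sqrt N\gtrsim r+\mu^4\kappa^8r^3d/T$ and $\sigma^2\lesssim S^2/\sqrt N$. Take $\omega=\mu^2\kappa^2r$. By the AM–GM inequality,
$$r+\omega q\le2r+\mu^4\kappa^4r^3d/T\lesssim\sqrt N.$$
Under those hypotheses, Theorem 5.5(b) therefore gives
$$\mathbb E\,\mathcal R_{N,T}\lesssim TS\sqrt{(r+\omega q)\log K}\;N^{1/4}.$$
For fixed $K$ and $\delta$, this is smaller by a factor of order $(\sqrt N/(r+\omega q))^{1/2}\log\log N$. It uses the same order of epochs, with three exchanges per epoch instead of order $\kappa^2\log(1/\epsilon)$ for target accuracy $\epsilon$.

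The bound of LMV contains no $K$ because their analysis treats the selected features as centered. Under Assumption 2.1, our lower bounds show that the factor $\sqrt{\log K}$ is needed. Our dependence on $\delta$ is a higher power of $\log(1/\delta)$ than theirs.

## 6. Conclusion and Future Work

We determined how the regret of multi-task representation learning depends on the number of synchronizations, and attained the optimal tradeoff with a greedy spectral algorithm. Three cases are not settled here:

- the exact dependence on $M$ when $S\gg\sigma$ and the horizon is short;
- the regime $\log K\gg r$;
- triggered schedules at very small rank.

The conversion (4) relies on Gaussian arms, so other context distributions will require a different argument.

## Appendix A. Preliminaries

**Proposition A.1** (Vershynin, 2018, Chapters 2, 4 and 5; Davidson and Szarek, 2001). *Let $G$ be a $k\times n$ standard Gaussian matrix and let $p\ge2$.*

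1. *The $L_p$ norm of $\|GG^\top-nI\|$ is at most $Cp(\sqrt{kn}+k)$.*
2. *If $n\ge4k$, the smallest singular value of $G$ is below $\sqrt n/4$ with probability at most $e^{-n/32}$.*
3. *$\mathbb E\|G\|^2\le C(k+n)$. The same holds for independent centered entries bounded by one.*
4. *If $\phi_1,\dots,\phi_K$ are standard Gaussian vectors and $A$ is a fixed matrix of rank at most $k$, the $L_p$ norm of $\max_a\|A\phi_a\|$ is at most $C\|A\|\sqrt{k+\log K+p}$.*
5. *The expected maximum $L_K$ of $K\ge2$ independent standard normals satisfies $L_K\asymp\sqrt{\log K}$.*

**Proposition A.2.** *For independent centered vectors $\xi_t$ in a Euclidean space and $p\ge2$,*
$$\Big\|\sum_t\xi_t\Big\|_{L_p}\le C\sqrt p\,\Big(\sum_t\|\xi_t\|_{L_p}^2\Big)^{1/2}.$$

This follows from symmetrization, the Kahane–Khintchine inequality (Ledoux and Talagrand, 1991), and the triangle inequality in $L_{p/2}$.

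**Proposition A.3 (Integration by parts).** *Let $f$ be continuously differentiable, with $f$ and $f'$ of polynomial growth. If $g\sim\mathcal N(0,1)$ and $w$ is uniform on $[-s,s]$, then*
$$\mathbb E[gf(g)]=\mathbb E f'(g),\qquad\mathbb E[wf(w)]=\mathbb E\Big[\frac{s^2-w^2}2f'(w)\Big].$$

## Appendix B. Guarantees for the SyncGreedy Estimator

### B.1 Proof of Theorem 5.1

Condition on everything before the pair of rounds, so that $u$ is fixed. Selection depends only on the components of the offered features along $u$. Hence $x_j=\zeta_ju+g_j$, where $\zeta_j$ is a maximum of $K$ standard normals and $g_j\sim\mathcal N(0,I-uu^\top)$. The variables $\zeta_1,\zeta_2,g_1,g_2,\eta_1,\eta_2$ are independent.

The distribution function of $|\zeta_1|$ is $F_K$, so $h\sim\mathcal N(0,1)$. For $v=\Phi(s)$ and $w=\Phi(-s)$,
$$F_K(s)=(v-w)\sum_{j=0}^{K-1}v^jw^{K-1-j}\le(v-w)(v+w)^{K-1}=F_1(s).$$
Therefore $|h|\le|\zeta_1|\le\|\zeta\|$, and (4) is well defined. Its weights satisfy $a_1^2+a_2^2=1$ and $a_1\zeta_1+a_2\zeta_2=h$. Thus
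$$\tilde x=hu+(a_1g_1+a_2g_2),\qquad\tilde\eta=a_1\eta_1+a_2\eta_2.$$
Given $(\zeta,\varepsilon)$, the two weighted sums are independent with laws $\mathcal N(0,I-uu^\top)$ and $\mathcal N(0,\sigma^2)$. The sample therefore has the stated law. This law does not depend on the past, and different tasks are conditionally independent given the past. Mutual independence follows by induction over pairs of rounds. ∎

### B.2 Proof of Theorem 5.2

Let $\beta_t=\theta_t/\sqrt{\sigma^2+\|\theta_t\|^2}$ and $\chi_t=\|y_t\|/\sqrt{\sigma^2+\|\theta_t\|^2}$. Then $\chi_t^2$ is chi-squared with $\nu$ degrees of freedom. By Gaussian conditioning, $z_t=X_t^\top y_t/\|y_t\|$ has law $\mathcal N(\chi_t\beta_t,I-\beta_t\beta_t^\top)$ given $y_t$. We may therefore write
$$z_t=g_t+c_t\beta_t,\qquad c_t=\chi_t-\frac{\langle g_t,\beta_t\rangle}{1+\sqrt{1-\|\beta_t\|^2}},$$
where $g_t\sim\mathcal N(0,I_d)$ is independent of $\chi_t$. With $h_t=c_tg_t+c_t^2\beta_t/2$,
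$$z_tz_t^\top=g_tg_t^\top+\beta_th_t^\top+h_t\beta_t^\top,\qquad\mathbb Ez_tz_t^\top=I+(\nu-1)\beta_t\beta_t^\top.$$
Let $Z,G,A,R$ have columns $z_t$, $g_t$, $\beta_t$ and $h_t-\mathbb Eh_t$, respectively. Then
$$ZZ^\top=(\nu-1)AA^\top+AR^\top+RA^\top+GG^\top.$$

Let $P^\star$ be a rank-$r$ orthogonal projection whose range contains every $\theta_t$, and put $\Delta=P_U-P^\star$. This matrix has trace zero and nuclear norm at most $2r$, and $\Delta A=-P_U^\perp A$. The definition of $U$ gives $\langle ZZ^\top,\Delta\rangle\ge0$.

Write $E=\|P_U^\perp A\|_F=\sqrt T\,\Gamma$, and let $\Pi_A$ be the deterministic projection onto the row space of $A$. The last inequality yields
$$(\nu-1)E^2\le2E\|R\Pi_A\|_F+2r\|GG^\top-TI\|,$$
and hence
$$E\le\frac{2\|R\Pi_A\|_F}{\nu-1}+\sqrt{\frac{2r\|GG^\top-TI\|}{\nu-1}}.$$

Since $|c_t-\chi_t|\le|\langle g_t,\beta_t\rangle|$, Gaussian and chi-squared moment bounds give
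$$\|c_t\|_{L_{2p}}\le C\sqrt{p\nu},\qquad\|g_t\|_{L_{2p}}\le C\sqrt{pd},\qquad\|c_t^2-\nu\|_{L_p}\le Cp\sqrt\nu.$$
Each column of $R$ therefore has $L_p$ norm at most $Cp\sqrt{\nu d}$. Now $R\Pi_A=\sum_t(Re_t)(\Pi_Ae_t)^\top$ and $\sum_t\|\Pi_Ae_t\|^2\le r$. By Proposition A.2, the $L_p$ norm of $\|R\Pi_A\|_F$ is at most $Cp^{3/2}\sqrt{\nu dr}$. With Proposition A.1(1), we obtain
$$\|\Gamma\|_{L_p}\le Cp^{3/2}\sqrt{\frac{r(\sqrt{dT}+d)}{\nu T}}\le Cp^{3/2}\sqrt{q/\nu}.\qquad∎$$

### B.3 Proof of Theorem 5.3

Condition on the streams used before step $\ell$. Let $Q$ and $Q_\perp$ be orthonormal bases of $U_{\ell-1}$ and its complement. For a given task, choose a matrix $O$, as a function of $XQ$, whose rows form an orthonormal basis of $\operatorname{range}(XQ)^\perp$. It has at least $\lfloor\tau/8\rfloor-2r\ge\tau/16$ rows.

The matrix $X'=OXQ_\perp$ is standard Gaussian, and $y'=Oy$ equals $X'Q_\perp^\top\theta_t$ plus independent $\mathcal N(0,\sigma^2I)$ noise. The residual is $O^\top y'$, so the message is $Q_\perp X'^\top y'/\|y'\|$. Theorem 5.2 thus applies to the parameters $Q_\perp^\top\theta_t$, unless $U_\ell=\mathbb R^d$, in which case the error is zero. Set
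$$b_{\ell,t}=\|P_{U_\ell}^\perp\theta_t\|,\qquad\gamma_{\ell,t}=\frac{b_{\ell,t}}{\sqrt{\sigma^2+b_{\ell-1,t}^2}}\le1,\qquad\Gamma_\ell^2=\frac1T\sum_t\gamma_{\ell,t}^2.$$
Given the earlier steps, $\Gamma_\ell$ has $L_p$ norm at most $Cp^{3/2}\sqrt{q/\tau}$.

Using $b_{\ell,t}\le\gamma_{\ell,t}(\sigma+b_{\ell-1,t})$ twice, and then Cauchy–Schwarz,
$$\frac1T\sum_tb_{3,t}\le2\sigma\Gamma_3+\Gamma_3\Gamma_2\max_tb_{1,t}.$$
We have $b_{1,t}\le S$ and $b_{1,t}=\|P_{U_1}^\perp\Theta\Pi e_t\|\le(\sigma+S)\sqrt\omega\,\Gamma_1$. Together these give $b_{1,t}\le\sigma+S\min\{1,\sqrt\omega\,\Gamma_1\}$. Hence
$$\frac1T\sum_tb_{3,t}\le3\sigma\Gamma_3+S\,\Gamma_3\Gamma_2\min\{1,\sqrt\omega\,\Gamma_1\}.$$
Taking conditional moments in the order $\ell=3,2,1$ completes the proof. ∎

## Appendix C. Regret Analysis Proofs

### C.1 A bound for every schedule

**Lemma C.1.** *For a schedule in Algorithm 1, put $\tau_{M+1}=N$ and*
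$$\mathcal B=\min\{S\tau_1,\ Sd+\sigma\sqrt{d\tau_1}\}+\sigma\sqrt{rN}+\sum_{j=1}^M(\tau_{j+1}-\tau_j)\Big(\sigma\sqrt{q/\tau_j}+S\psi(\tau_j)\Big).\tag{5}$$
*Then $\|\mathcal R_{N,T}\|_{L_p}\le Cp^6\,T\sqrt{\log K}\min\{SN,\mathcal B\}$ for all $p\ge2$.*

*Proof.* Let $E_{n,t}=\min\{\|\theta_t\|,\|\theta_t-\hat\theta_t\|\}$, where $\hat\theta_t$ is the estimate used in round $n$. For both $s=0$ and $s=1$, the selected feature maximizes $\langle\phi,s\hat\theta_t\rangle$. The regret of the task in that round is thus at most $2\max_a|\langle\phi_{n,t,a},\theta_t-s\hat\theta_t\rangle|$. Conditioning on the past and applying Proposition A.1(4) gives
$$\|\mathcal R_{N,T}\|_{L_p}\le C\sqrt{p\log K}\sum_n\Big\|\sum_tE_{n,t}\Big\|_{L_p}.$$
The bound with $SN$ follows from $E_{n,t}\le S$.

In round $n$, stream 0 holds $\nu=\lfloor(n-1)/8\rfloor$ samples. By Theorem 5.1, they are independent of $U$. Condition on $U$, let $Q$ be an orthonormal basis of it, and put $k=\dim U$ and $b=\|P_U^\perp\theta_t\|$.

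Suppose $\nu\ge4k$, which implies $\nu\ge n/16$. Regression on $XQ$ has independent Gaussian noise of variance $b^2+\sigma^2$. Thus
$$\|\hat\theta_t-\theta_t\|\le b+\frac{(b+\sigma)\|g\|}{s_{\min}(XQ)},\qquad g\sim\mathcal N(0,I_k).$$
By Proposition A.1(2), the conditional $L_p$ norm of $E_{n,t}$ is at most
$$C\sqrt p\,\big(b+\sigma\sqrt{k/n}\big)+Se^{-n/(512p)}.$$
The last term sums over $n$ to at most $CpS$, and $S$ is at most the first term of (5).

For $n\le\tau_1$, we have $b=0$ and $k=d$, and $\nu\ge4d$ once $n>32d$. Together with $E_{n,t}\le S$, this gives the first term of (5). For $n>\tau_1$, we have $k\le3r$ and $\nu\ge12r$. Summing over these rounds and applying Theorem 5.3 gives the remaining terms. ∎

Taking $p=2$ bounds the expectation. Markov's inequality with $p=2\log(e/\delta)$ gives the high-probability statements.

### C.2 Proofs of the upper bounds

For $\alpha\ge1$, define
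$$n_k=N\alpha^{1-2^k},\qquad\text{so that}\qquad n_{k-1}^2=N\alpha\,n_k.\tag{6}$$

*Proof of Theorem 5.4(a).* If $\Lambda\le1$, then $\alpha_M\ge\Lambda$, the minimum in (3) is $SN$, and Lemma C.1 applies with no synchronization. Assume $\Lambda>1$, so that $\alpha_M\ge1$.

Let $M_0$ be the least nonnegative integer with $(d/q)^{2^{-M_0}}\le2$. Replacing a larger $M$ by $M_0$ at most doubles $\alpha_M$. We may therefore assume $M\le M_0\le C\sqrt{d/q}$. Take $\alpha=\alpha_M$ in (6), and synchronize at the times
$$t_k=\max\{96r,\ 2\lceil4^{-k}n_k/2\rceil\},\qquad k=1,\dots,M,$$
omitting repetitions and times that are at least $N$.

We have $t_k\ge4^{-k}n_k$. The number of rounds after $t_k$ and up to $t_{k-1}$ (up to $N$ if $k=1$) is at most $4^{1-k}n_{k-1}$. By (6),
$$\sum_j\frac{\tau_{j+1}-\tau_j}{\sqrt{\tau_j}}\le\sum_{k\ge1}2^{2-k}\sqrt{N\alpha}=4\sqrt{N\alpha}.\tag{7}$$
The noise part of the sum in (5) is thus at most $4\sigma\sqrt{qN\alpha}$. If $S\le\sigma$, then $S\psi(\tau)\le\sigma\sqrt{q/\tau}$, and the signal part obeys the same bound. For general $S$, the signal part is at most
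$$4Sq\sum_{k=1}^M\alpha^{2^{k-1}}\le4MS\sqrt{qd}\le CSd.$$

It remains to bound the first term of (5). Either $\tau_1\le\min\{N,96r\}$ or $\tau_1\le2n_M$.

In the first case, $S\tau_1\le96Sd$, and $S\tau_1\le\sigma\sqrt{96rN}$ when $S\le\sigma$. In the second case, (2) gives either $dn_M=qN\alpha$ or $Sn_M=\sigma\sqrt{qN\alpha}$. The first term is then at most $Sd+2\sigma\sqrt{qN\alpha}$. When $S\le\sigma$, the summand $Sd$ is not needed, because
$$\min\{S\tau_1,\ Sd+\sigma\sqrt{d\tau_1}\}\le2\sigma\sqrt{d\tau_1}.$$
Altogether $\mathcal B\lesssim\sigma\sqrt{N(r+q\alpha)}+Sd\,\mathbf 1\{S>\sigma\}$. ∎

*Proof of Theorem 5.5(a).* The first term of (5) is at most $96Sr$, and $\tau_{j+1}-\tau_j\le\tau_j$. The noise part of the sum is at most $\sigma\sum_j\sqrt{q\tau_j}\le C\sigma\sqrt{qN}$. Also
$$\tau\psi(\tau)=\min\{\tau,\ q,\ q\sqrt{\omega q/\tau}\}.$$
Summing over the doubling times, separately on $\tau\le q$, on $q<\tau\le\omega q$ and on $\tau>\omega q$, gives $Cq\log(e\omega)$. ∎

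*Proof of Theorem 5.5(b).* Put $N_0=96r+\omega q$ and $s_j=N_02^{(4/3)^j}$ for $j\ge0$. Take $\alpha=2$ in (6). Use all times $s_j$ and all times $\max\{s_0,4^{-k}n_k\}$ for $k\ge1$. Round them up to even integers and keep those below $N$. There are $O(\log\log(4N))$ distinct times, and the first term of (5) is at most $CSN_0$.

Both $\sqrt{q/\tau}$ and $\psi(\tau)$ are nonincreasing, so each part of the sum in (5) can be bounded using just one of the two families. The second family and the calculation (7) bound the noise part by $C\sigma\sqrt{qN}$. Since $\psi(\tau)\le(N_0/\tau)^{3/2}$, the first family bounds the signal part by
$$S\sum_{j\ge0}s_{j+1}(N_0/s_j)^{3/2}=SN_0\sum_{j\ge0}2^{-(4/3)^j/6}\le CSN_0.\qquad∎$$

### C.3 What a task can know between synchronizations

For the lower bounds, rescale so that $\sigma=1$.

Condition on $\Theta$, the seed and all rounds before round $i$. Write the conditional mean of $x_{i,t}$ as $L_Kv_{i,t}$. The vector $v_{i,t}$ is a function of what task $t$ knows before that round. It has norm at most one, because $\mathbb E\max_a\langle\phi_{i,t,a},u\rangle=L_K$ for every unit vector $u$. The conditional expected regret of task $t$ in round $i$ is
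$$L_K\big(\|\theta_t\|-\langle v_{i,t},\theta_t\rangle\big)\ge0.\tag{8}$$

The *prior at scale $\rho$* is the law of $\Theta=BW$. Here $B$ is a $d\times r$ standard Gaussian matrix, and the independent matrix $W=[w_1\cdots w_T]$ has independent entries uniform on $[-s,s]$, with $s=\rho/\sqrt{dr}$.

Under this prior, $\mathbb E\|\theta_t\|^2=\rho^2/3$, and $\|\theta_t\|$ is the product of $\|w_t\|$ and an independent chi variable with $d$ degrees of freedom. Applying the convexity of $x^{-1/4}$ to the average of squares in each factor gives $\mathbb E(\|\theta_t\|/\rho)^{-1/2}\le C$. By Hölder's inequality, every event $E$ then satisfies
$$\mathbb E[\mathbf 1_E\|\theta_t\|]\ge c_0\rho\,\mathbb P(E)^3\tag{9}$$
for a universal $c_0>0$.

The next lemma adapts the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

**Lemma C.2.** *Draw $\Theta$ from the prior at scale $\rho$. Let $0\le m\le n$ be integers, and suppose the policy does not synchronize at times $m+1,\dots,n$. Let $D_t$ consist of the seed, all histories through round $m$, and the history of task $t$ through round $n$. Let $v_t$ be a function of $D_t$ with $\|v_t\|\le1$, and let $0<\epsilon\le1$.*

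*(a) If $m\rho^2\le\epsilon^2q$ and $n\rho^2\le\epsilon^2d$, then*
$$\frac1T\sum_t\mathbb E\langle v_t,\theta_t\rangle\le C\lambda\epsilon\rho,\qquad\frac1T\sum_t\mathbb E|\langle v_t,\theta_t\rangle|\le C\lambda\epsilon\rho+\frac{2\rho}{\sqrt d}.$$

*(b) If $n\rho^2\le\epsilon^2r$, then $\mathbb E\langle v_t,\theta_t\rangle\le C\lambda\epsilon\rho$ for every $t$.*

*Proof.* For each task $u$, put
$$\xi_{j,u}=\sum_{i\le j}\eta_{i,u}x_{i,u},\qquad V_u=\sum_{i\le m}x_{i,u}x_{i,u}^\top,\qquad H_u=\operatorname{diag}\Big(\frac{s^2-w_{u,k}^2}2\Big)_{k\le r}.$$

*Moment bounds.* Given $B,W$ and earlier rounds, Proposition A.1(4) bounds the $L_4$ norms of $x_{i,u}$ and $B^\top x_{i,u}$ by $C\sqrt{\lambda d}$ and $C\|B\|\sqrt{\lambda r}$. By orthogonality of martingale increments,
$$\mathbb E[\|\xi_{j,u}\|^2\mid B,W]\le C\lambda jd,\qquad\mathbb E[\|B^\top\xi_{j,u}\|^2\mid B,W]\le C\lambda jr\|B\|^2.\tag{10}$$
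Consider the two matrices
$$\Psi_u^{(1)}=\xi_{m,u}w_u^\top,\qquad\Psi_u^{(2)}=(\xi_{m,u}\xi_{m,u}^\top-V_u)BH_u.$$
By (10), $\mathbb E\|\Psi_u^{(1)}\|_F^2\le C\lambda m\rho^2$. Suppressing the task index on $x,\eta,\xi$, the second matrix is the sum over $i\le m$ of the martingale increments
$$\big[\eta_i(x_i\xi_{i-1}^\top+\xi_{i-1}x_i^\top)+(\eta_i^2-1)x_ix_i^\top\big]BH_u.$$
Given $B,W$, the bounds above show that each increment has expected squared Frobenius norm at most $C\lambda^2s^4mdr\|B\|^2$. Since $\mathbb E\|B\|^2\le Cd$, it follows that $\mathbb E\|\Psi_u^{(2)}\|_F^2\le C\lambda^2m^2\rho^4/r$.

Let $J=\min\{m\rho^2,m^2\rho^4/r\}$. Let $\Psi_u$ denote the version that attains this minimum, and put $\Psi=\sum_u\Psi_u$. Given $B,W$, the increments with different indices $(i,u)$ are orthogonal, also across tasks. Therefore
$$\mathbb E\|\Psi_u\|_F^2\le C\lambda^2J,\qquad\mathbb E\|\Psi\|_F^2\le C\lambda^2TJ.\tag{11}$$

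*Integration by parts in $B$.* Every action recorded in $D_t$ is a function of earlier recorded variables and the current features. Relative to a measure that does not depend on $\Theta$, the density of $D_t$ is thus $\prod_u\mathcal L_u(\theta_u)$, where
$$\mathcal L_u(\theta)=\exp\Big(-\tfrac12\sum_i(y_{i,u}-\langle x_{i,u},\theta\rangle)^2\Big).$$
The sum runs to $n$ for $u=t$ and to $m$ otherwise. At the true parameters, $\nabla\mathcal L_t=\xi_{n,t}\mathcal L_t$. For $u\ne t$,
$$\nabla\mathcal L_u=\xi_{m,u}\mathcal L_u,\qquad\nabla^2\mathcal L_u=(\xi_{m,u}\xi_{m,u}^\top-V_u)\mathcal L_u.$$

Put $Y_t=\langle v_t,Bw_t\rangle$. Let $f$ be either the constant one or $f(y)=y/\sqrt{y^2+\|w_t\|^2}$. Apply Proposition A.3 to the entries of $B$, holding $D_t$ and $W$ fixed:
$$\mathbb E[Y_tf(Y_t)]=\mathbb E\big[f'(Y_t)\|v_t\|^2\|w_t\|^2\big]+\mathbb E\Big[f(Y_t)\Big\langle v_t,\ \xi_{n,t}\|w_t\|^2+\sum_{u\ne t}\Psi_u^{(1)}w_t\Big\rangle\Big].\tag{12}$$

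*Integration by parts in $W$.* For $u\ne t$ and fixed $D_t$, the quantities $f(Y_t)$, $v_t$ and $w_t$ do not depend on $w_u$. Applying Proposition A.3 to the entries of $w_u$ gives
$$\mathbb E\big[f(Y_t)\langle v_t,\Psi_u^{(1)}w_t\rangle\big]=\mathbb E\big[f(Y_t)\langle v_t,\Psi_u^{(2)}w_t\rangle\big].$$
So the sum in (12) may be replaced by $(\Psi-\Psi_t)w_t$. Since $|f|\le1$, the last term of (12) is at most
$$\mathbb E\big[\|\xi_{n,t}\|\|w_t\|^2+\|\Psi w_t\|+\|\Psi_tw_t\|\big].\tag{13}$$

We have $\|w_t\|\le s\sqrt r\le s\sqrt T$ and $\frac1T\sum_t\|\Psi w_t\|\le\|\Psi\|_F\|W\|/\sqrt T$. Also $\mathbb E\|W\|^2\le Cs^2T$. By (10), (11) and Cauchy–Schwarz, the average of (13) over $t$ is at most
$$C\lambda\rho\Big(\sqrt{n\rho^2/d}+\sqrt{TJ/(dr)}\Big).$$
If $T\le d$, the first expression in $J$ gives $TJ/(dr)\le m\rho^2/q$. If $T>d$, the second gives $TJ/(dr)\le(m\rho^2/q)^2$. Under the hypotheses of (a), the average is therefore at most $C\lambda\epsilon\rho$.

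Taking $f=1$ proves the first claim of (a). For the other choice of $f$, we have $yf(y)\ge|y|-\|w_t\|$ and $f'\le1/\|w_t\|$. Since $\|w_t\|\le\rho/\sqrt d$, the second claim follows.

For (b), integrate by parts in $w_t$ alone and use (10):
$$\mathbb EY_t=\mathbb E\langle B^\top v_t,H_tB^\top\xi_{n,t}\rangle\le Cs^2d\sqrt{\lambda nr}=C\rho\sqrt{\lambda n\rho^2/r}.\qquad∎$$

### C.4 Proofs of the lower bounds

*Proof of Theorem 5.4(b).* Let $\epsilon=c_1/\lambda$, with $c_1$ a sufficiently small universal constant.

Consider the prior at a scale $\rho\le\epsilon S$. On the event $\{\|B\|\le\sqrt d/\epsilon\}$, we have $\Theta\in\mathcal P(S)$. The complement has probability at most $C\epsilon^2$, so by Cauchy–Schwarz it contributes at most $CL_K\epsilon\rho$ to the expectation of (8). Hence, by (9), if $\frac1T\sum_t\mathbb E\langle v_{i,t},\theta_t\rangle\le C\lambda\epsilon\rho$ holds in at least $n^\star$ rounds $i$, then
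$$\sup_{\Theta\in\mathcal P(S)}\mathbb E\,\mathcal R_{N,T}\ge\tfrac12c_0L_KTn^\star\rho.\tag{14}$$

*Step 1: unlimited synchronization.* Take $\rho=\epsilon\min\{S,\sqrt{\max\{r,q\}/N}\}$. For round $i$, apply Lemma C.2 with $m=n=i-1$. Use part (a) if $q\ge r$, recalling that $q\le d$, and part (b) otherwise. By (14), every policy satisfies
$$\sup_{\Theta\in\mathcal P(S)}\mathbb E\,\mathcal R_{N,T}\ge c\,\epsilon L_KT\min\{SN,\sqrt{N(r+q)}\}.\tag{15}$$

Write $\alpha=\alpha_M$, and let $A\ge2^{18}$ be a universal constant, fixed in Step 3. If $q\alpha\le A(r+q)$, then (15) proves the theorem. We may thus assume $\alpha>A$ and $q\alpha>Ar$, and it suffices to prove a lower bound of order $\epsilon L_KT\sqrt{qN\alpha}$. In this case
$$d\ge q\alpha^{2^M}\ge A^{2^M}.\tag{16}$$
Define $n_0,\dots,n_M$ by (6), set $n_{M+1}=0$, and put $\varrho_k=\sqrt{qN\alpha}/n_k$. By (2) and (6), for $0\le k\le M$,
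$$n_{k+1}\varrho_k^2\le q,\qquad n_k\varrho_k^2=q\alpha^{2^k}\le d,\qquad\varrho_k^2=\frac qN\alpha^{2^{k+1}-1}\le S^2.\tag{17}$$

*Step 2: fixed schedules.* One of the $M+1$ disjoint intervals $(n_{k+1},n_k]$ contains no synchronization. For that $k$, take $\rho=\epsilon\varrho_k$. For each round $i\le\lceil n_k\rceil$, Lemma C.2(a) applies with $n=i-1$ and $m=\min\{n,\lfloor n_{k+1}\rfloor\}$, by (17). Since $n_k\rho=\epsilon\sqrt{qN\alpha}$, the claim follows from (14).

*Step 3: triggered schedules.* A scheduler could adapt to a single scale, so we place all scales in one instance. By (16), $M\le\log_2\log_2d$. The rank condition therefore gives $T\ge r\ge2M+2$. For $0\le k\le M$, put
$$r_k=\lceil2^{-k-2}r\rceil,\qquad T_k=\lceil2^{-k-2}T\rceil,\qquad n_k'=2^{18k}n_k,\qquad\rho_k=\epsilon\,2^{-14k}\varrho_k,$$
and set $n'_{M+1}=0$. Then $\sum_kr_k\le r$, $\sum_kT_k\le T$ and $r_k\le T_k$. Since $\alpha>2^{18}$, the sequence $n_k'$ decreases from $n_0'=N$.

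Form disjoint blocks of $T_k$ tasks. Draw the blocks independently, block $k$ from the prior of rank $r_k$ at scale $\rho_k$, with Gaussian factor $B_k$. Give the remaining tasks the parameter zero. The event
$$\mathcal G=\{\|B_k\|\le2^k\sqrt d/\epsilon\text{ for all }k\}$$
has probability at least $1/2$. On it, $\Theta\in\mathcal P(S)$ by (17).

Let $E_k$ be the intersection of $\mathcal G$ with the event that $(n_{k+1}',n_k']$ contains no synchronization. These $M+1$ events cover $\mathcal G$, so $\mathbb P(E_k)\ge2^{-k-2}$ for some $k$. Fix such a $k$.

Modify the policy by suppressing all synchronizations after time $n_{k+1}'$. Run both policies on the same parameters, seed, features and noise, and let $v'_{i,t}$ be the vectors in (8) for the modified policy. On $E_k$, we have $v_{i,t}=v'_{i,t}$ for all $i\le\lceil n_k'\rceil$.

We apply Lemma C.2(a) to block $k$ under the modified policy. The parameters, features and noise of all other tasks are independent of this block, so they can be included in the seed. The quantities in (1) for this block satisfy $q_k\ge2^{-k-2}q$ and $\lambda_k\le2^{k+2}\lambda$. With $\epsilon_k=2^{10-4k}\epsilon\le1$, (17) gives
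$$n_{k+1}'\rho_k^2\le\epsilon_k^2q_k,\qquad n_k'\rho_k^2\le\epsilon_k^2d.$$
Consequently, for $i\le\lceil n_k'\rceil$,
$$\frac1{T_k}\sum_{t\in\text{block }k}\mathbb E|\langle v'_{i,t},\theta_t\rangle|\le\Big(Cc_12^{-3k}+\frac2{\sqrt d}\Big)\rho_k\le c_02^{-3k-7}\rho_k.$$
The last inequality holds for small $c_1$ and large $A$, because $d\ge A^{k+1}$ by (16).

By (9), $\mathbb E[\mathbf 1_{E_k}\|\theta_t\|]\ge c_02^{-3k-6}\rho_k$ for $t$ in block $k$. The expression (8) is nonnegative, so restricting it from $\mathcal G$ to $E_k$ can only decrease its expectation. Therefore
$$\mathbb E[\mathbf 1_{\mathcal G}\mathcal R_{N,T}]\ge L_KT_kn_k'\,c_02^{-3k-7}\rho_k\ge2^{-9}c_0\,\epsilon L_KT\sqrt{qN\alpha}.$$
The worst-case expected regret over $\mathcal P(S)$ is at least the left-hand side. ∎

*Proof of Theorem 5.5(c).* By (15), it remains to prove a lower bound of order $L_KTS\min\{N,\max\{r,q\}\}$. We use the two groupings of tasks from the lower bound of Yang et al. (2021), and reveal the noise to the learner.

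Let $\theta$ be uniform on the sphere of radius $S$ in $\mathbb R^k$, and suppose $j\le k/2$ noiseless linear measurements are taken adaptively. By Gram–Schmidt, adding directions if necessary, we may take the measurement vectors to be orthonormal. After each measurement, the unmeasured component is conditionally uniform on a sphere in the orthogonal complement. By induction, it has conditional mean zero and expected squared norm $S^2(1-j/k)$. Hence every function $v$ of the measurements with $\|v\|\le1$ satisfies $\mathbb E\langle v,\theta\rangle\le S/\sqrt2$.

If $T\ge d$, draw the $\theta_t$ independently from the sphere of radius $S$ in a fixed $r$-dimensional subspace. Conditionally on the other parameters, the preceding bound applies in all rounds $i\le1+r/2$.

If $T<d$, divide the tasks into $r$ groups of size at most $2T/r$. Give each group one common parameter, drawn independently from the sphere of radius $S$ in $\mathbb R^d$. The bound then applies in all rounds $i\le1+q/4$.

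In either case, (8) shows that each such round costs at least $(1-1/\sqrt2)L_KS$ per task. ∎
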